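# Maximizing Pristine Forest Area on Arbitrary Planar Terrain: A Quasi-Polynomial Scheme with an ε Profit Tolerance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Patrols protect a forest by making illegal extraction unprofitable. The best allocation of a patrol budget is known for a circular forest in which extractors walk along radii. Later models allow real terrain, uneven resources, and extractors who weigh detours against the risk of capture, but they offer no guarantee for choosing the patrol.

We give such a guarantee. On any planar map of size $n$, with at most $d$ crossing points per cell and benefits scaled to $[0,1]$, our algorithm runs in time $\exp((d\log n/\epsilon)^{O(1)})$ and stays within the budget. It holds extraction profit to at most $\epsilon$ on an area at least as large as any patrol with that budget can make unprofitable. The result covers linear, aerial and ground detection. For the first two it extends to continuous forests with pixel boundaries and Lipschitz data, at an arbitrarily small additive loss of area. For those two models we also show that removing either the tolerance $\epsilon$ or planarity makes the problem as hard to approximate as Densest $k$-Subgraph.

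## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Algorithms, Economics, Theory

## Keywords

forest protection, Stackelberg game, planar separator, approximation scheme

## 1. INTRODUCTION

An agency guarding a large forest cannot intercept everyone who takes timber or charcoal from it. It can, however, make the trip home risky enough that some sites are no longer worth exploiting. The agency (the *leader*) commits to a patrol density. Each extractor (a *follower*) learns it, and then decides whether to extract and how to carry his load out. The leader wants to keep as much of the forest as possible pristine.

On real terrain her decisions are tightly coupled. Guarding one valley diverts traffic to the next, and an extractor with a valuable load accepts detours that another would refuse. Effort spent on one site helps protect many others, yet saves none of them until every profitable route is covered. She must therefore decide which sites to give up, and this choice is not convex.

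**Background.** Albers [1] introduced the game for a circular forest. Johnson, Fang, Tambe and Albers [9] found its optimal band patrol and a 1/2-approximate ring patrol, and adapted both to symmetric patrols in convex polygons. Arnold et al. [2] allowed general shapes and terrain. In their simulations of Yosemite, a hand-designed asymmetric patrol beat the bands they tested. Cartee and Vladimirsky [5] refined the follower's problem, distinguishing aerial from ground patrols and allowing superlinear patrol costs. These two papers compute the response to a *given* patrol. We know of no approximation guarantee for the leader's problem in either.

Some relatives of the problem are understood. Lengthening the shortest path to a single target at linear cost is a flow problem [8]. Cutting a prescribed weight off a planar graph resembles the case with no travel costs and identical sites; see [7] for a bicriteria scheme and [6] for a 2-approximation of a quota version. Cuts do not capture a trade-off between distance and risk.

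Our algorithm recursively guesses a short description of the optimum along a separator, in the manner of Arora [3]. The geometric construction in Lemma 2 is essentially that of Le [10], who also combines it with multiplicative weights [4]. Related Voronoi separators appear in [13]. In [10] the metric is part of the input. Here it depends on the patrol being sought, and the followers exploit any error made in joining two partial solutions. Lemmas 3 and 4 overcome these two obstacles.

**Contributions.** We compute, in quasi-polynomial time for cells with boundedly many crossing points, a patrol that matches the optimal pristine area on any planar map (Theorem 1). Neither the area nor the budget is relaxed. The only concession is that a protected site may retain a profit of $\epsilon$, on a scale where benefits are at most 1. For linear and aerial detection, we show that the tolerance and planarity are both needed unless Densest $k$-Subgraph can be approximated comparably well (Proposition 1). For these two models we also treat continuous forests with pixel boundaries and Lipschitz data, losing an additive $\epsilon$ of area (Theorem 2).

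## 2. PROBLEM SETTING

A *map* consists of *cells* and of *gates*, the points at which one passes between cells. Cell $j$ has a set $V_j$ of between 2 and $d$ gates, and every gate belongs to a cell. The bipartite gate–cell incidence graph is planar. Examples include a raster with gates along the pixel sides, and any planar trail network with its edges as cells.

For distinct $x,y\in V_j$ there is a *move* from $x$ to $y$ through $j$, of length $\omega_j(x,y)=\omega_j(y,x)\in[1/d,1]$. Each cell has an arbitrary terrain difficulty $K_j\ge0$ and patrol price $\kappa_j>0$. A *patrol* assigns an effort $\phi_j\ge 0$ to each cell and costs $\sum_j\kappa_j\phi_j^\gamma$, where $\gamma\ge1$. The budget is $E>0$. A move of length $\omega$ through $j$ has *travel cost* $K_j\omega$ and *exposure* $\phi_j\omega$.

An arbitrary set of gates are *exits*. A *route* is a walk, possibly with no moves, that ends at an exit. Every gate is assumed to have a route.

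A *site* $i$ lies in one cell and can be left through a nonempty set $X_i$ of that cell's gates. It has an area $w_i\ge0$, a benefit $B_i\in[0,1]$, and a fixed cost $\rho_i\ge0$ representing the inbound trip and forgone wages.

**Notation.** $C(P)$ and $\Phi(P)$ are the total travel cost and exposure of a walk $P$. $R(x)$ is the least travel cost of a route from $x$. The number of cells plus sites is $n\ge 2$, and $a_+=\max(a,0)$. We use a real-number model of computation, with exponentials and logarithms at unit cost.

DEFINITION 1. *The profit $\pi_i$ of site $i$ is the largest payoff of a route from $X_i$, minus $\rho_i$. The site is pristine if $\pi_i\le0$, and $\epsilon$-pristine if $\pi_i\le\epsilon$. $OPT$ is the largest pristine area under a patrol of cost at most $E$.*

This is the notion of pristine area in [5]: every profitable site is exploited, and walking through a site does not damage it. In [1, 9] each villager instead chooses a single best depth. As [2] observes, the best location is typically a single point once radial symmetry is lost.

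### 2.1 Detection probability models

The payoff of a route $P$ for a load worth $B$ is given by one of three models.

- **Linear** [1, 9]: $B\sigma(\Phi(P))-C(P)$, with $\sigma(\xi)=(1-\xi)_+$.
- **Aerial** [5]: the same, with $\sigma(\xi)=e^{-\xi}$.
- **Ground** (a discrete form of [5]): a move of exposure $\xi$ is detected with probability $1-e^{-\xi}$. If it is, the extractor loses his load at its end $y$ and goes home at cost $R(y)$.

For a move from $x$ to $y$ with travel cost $c$, put $s=c+R(y)-R(x)\in[0,2c]$. By induction on the number of moves, the expected ground payoff of a route from $x$ is

$$Be^{-\Phi(P)}-\sum_l e^{-\Phi_l}s_l-R(x),\tag{1}$$

where $\Phi_l$ is the exposure before move $l$.

Two facts hold in all three models, for $0<\epsilon\le1/2$.

**(F1)** *A route with $C(P)>1$ or $\Phi(P)>\ln(1/\epsilon)$ has payoff at most $\epsilon$.* For ground patrols, note that the payoff is at most $e^{-\Phi(P)}(B-C(P))$.

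**(F2)** *Dividing the patrol by $1+\epsilon$ raises no payoff by more than $\epsilon$.* Convexity gives $\sigma(\xi/(1+\epsilon))\le\sigma(\xi)+\epsilon$, and the sum subtracted in (1) only grows.

We now put the models in a common form, using the scalarization idea of [5]. The *types* $t$ are the positive multiples of $1/\lceil\epsilon^{-2}\rceil$ up to 1. For each type, a move with travel cost $c$ and exposure $\xi$ acts on $[0,1]$ as follows.

- Linear and aerial: $f^t(v)=(v-c-t\xi)_+$, with *exit value* $v_t=1$.
- Ground: $f^t(v)=(e^{-\xi}v-s)_+$, with exit value $v_t=t$.

Let $f_P^t$ be the composition along $P$, with the first move outermost. It is nondecreasing and 1-Lipschitz, satisfies $f^t_P(v)\le v$, and does not increase when the patrol increases. In particular, deleting a closed subwalk never lowers it. In the ground model, $f_P^t(B)=(\text{payoff}+R(x))_+$ by (1). Hence in every model a positive profit is attained on a simple route.

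The *value functions* of a patrol are $u_t(x)=\max_P f^t_P(v_t)$, taken over routes from $x$. For any walk $P$ from $x$ to $y$ we have $u_t(x)\ge f^t_P(u_t(y))$. Applying this to one move gives

$$|u_t(x)-u_t(y)|\le\min(1,\,2K_j+\phi_j)\qquad(x,y\in V_j).\tag{2}$$

LEMMA 1. *One can compute thresholds $\theta_{i,t}(x)\ge0$, for $x\in X_i$, such that under every patrol:*

*(a) if $i$ is pristine, then $u_t(x)\le\theta_{i,t}(x)$ for all $t$ and $x\in X_i$;*

*(b) if a route $P$ from $x\in X_i$ has $\Phi(P)\le\ln(1/\epsilon)$ and $f^t_P(v_t)\le\theta_{i,t}(x)+\epsilon$ for all $t$, then its payoff is at most $\rho_i+2\epsilon$.*

PROOF. In the linear and aerial models, let $A_i(t)=\inf_{\xi\ge0}(B_i\sigma(\xi)+t\xi)\le1$ and $\theta_{i,t}(x)=1-A_i(t)+\rho_i$. Here $f^t_P(1)=(1-C(P)-t\Phi(P))_+$, so (a) follows from $A_i(t)-t\Phi(P)\le B_i\sigma(\Phi(P))$.

For (b), let $-t_0\in[-1,0]$ be the right derivative of $B_i\sigma$ at $\Phi(P)$. By convexity, $A_i(t_0)=B_i\sigma(\Phi(P))+t_0\Phi(P)$. Take a type $t\in[t_0,t_0+\epsilon^2]$. Since $A_i$ is nondecreasing, the payoff is at most
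$$A_i(t)-t\Phi(P)-C(P)+\epsilon^2\Phi(P)\le\rho_i+2\epsilon.$$

In the ground model, let $\theta_{i,t}(x)=R(x)+\rho_i$ if $t\le B_i$, and 1 otherwise. Part (a) follows from $f^t_P(B_i)=(\text{payoff}+R(x))_+$. For (b), use the largest type $t\le B_i$, for which $f_P^t(B_i)\le f_P^t(t)+\epsilon^2$. If there is no such type, the payoff is at most $B_i\le\epsilon$. $\square$

## 3. PATROL ALLOCATIONS

We first identify what an algorithm cannot be expected to do. Densest $k$-Subgraph asks for $k$ vertices of a graph spanning the most edges. Under the Exponential Time Hypothesis it has no polynomial-time constant-factor approximation [12].

PROPOSITION 1. *Consider linear or aerial detection with $\gamma=1$, $d=2$ and unit areas, and let $\alpha,\beta\ge1$. Suppose an algorithm always finds a patrol of cost at most $\beta E$ that either*

*(a) makes an area of at least $OPT/\alpha$ pristine, on grid maps with rational data given in binary, or*

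*(b) makes an area of at least $OPT/\alpha$ $\frac1{10}$-pristine, on maps not required to be planar.*

*Then one call to it, plus polynomial time, gives an $O(\alpha\beta^2)$-approximation for Densest $k$-Subgraph.*

PROOF. Let $G$ have vertices $1,\dots,q$, with $q\ge3$ and $k\ge2$. Both models satisfy $\min(\xi,1)/2\le1-\sigma(\xi)\le\xi$. All moves below have length 1.

(a) Put $a_0=0$, $a_i=q^{i-q}$ for $i\ge1$, and $\delta=a_1/(8q)$. For $1\le i,j\le q$, join gate $(i,j)$

- to $(i,j-1)$, by a cell of difficulty $\delta$ and price 1;
- to $(i-1,j)$, by a cell of difficulty $(a_i-a_{i-1})/4$ and price $1/\delta$.

The gates $(i,0)$ and $(0,j)$ are exits, and $E=4k$. Whenever $ij$ is an edge, place a site at $(i,j)$ with benefit $a_i$ and fixed cost $(3/4-\delta)a_i$. Its profit along $P$ is
$$(1/4+\delta)a_i-C(P)-a_i\big(1-\sigma(\Phi(P))\big).$$

Given a set $A$ of $k$ vertices, put effort 1 on the exit cells of the rows in $A$, effort $1/q$ on those of the other rows, and effort $2\delta$ on those of the columns in $A$. This costs at most $4k$. A site with $i,j\in A$ is then pristine, as each case below makes its profit nonpositive.

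| Exit used | Bounds on the route |
|---|---|
| row $i$ | $\Phi\ge1$ |
| a row $i'>i$ | $C\ge(q-1)a_i/4$ |
| a row $i'<i$ | $C\ge(1-1/q)a_i/4$ and $\Phi\ge1/q$ |
| column $j$ | $C\ge a_i/4$ and $\Phi\ge2\delta$ |
| another column | $C\ge a_i/4+\delta$ |

Conversely, if $(i,j)$ is pristine, its two straight routes force spending of at least $1/8$ on row $i$ and at least 1 on column $j$. So under budget $\beta E$, the pristine sites correspond to edges among $O(\beta k)$ vertices. Deleting vertices of minimum degree until at most $k$ remain keeps an $\Omega(1/\beta^2)$ fraction of these edges.

(b) Create a gate for each vertex, a gate for each edge, and one exit. Join each vertex to the exit at difficulty 0 and price 1. Join each edge to its endpoints at difficulty $1/10$ and price $20\beta k$. Each edge carries a site of benefit 1 and fixed cost $7/10$, and $E=k$.

Effort 1 on the exit cells of $A$ makes all edges within $A$ pristine. Conversely, a $\frac1{10}$-pristine site needs exposure at least $1/10$ on both direct routes, and the expensive cell on each supplies at most $1/20$. So at most $20\beta k$ vertices are involved, and we finish as in (a). $\square$

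We turn to planar maps with a positive tolerance. It is natural to cut the map in two, guess the value functions approximately along the cut, and solve each side separately. But an extractor could then weave across the cut, collecting the rounding error at each crossing.

To prevent this, we let the sides overlap in a *collar* that both must patrol. We also buy a cheap extra patrol, which ensures that crossing the collar involves travel or exposure much larger than the rounding error.

Let $\nu=1/(nd)$. Given *sizes* $\lambda_j\in[\nu,2]$ for the cells, let $\lambda(P)$ be the sum of $\lambda_j$ over the moves of $P$.

DEFINITION 2. *A split of a set $H$ of $m$ cells consists of a partition $F_1,F_2$ with $|F_1|,|F_2|\le2m/3$, a collar $N\subseteq H$, and a family of strands. A strand is a sequence of at most $2nd$ gates of $H$, together with a radius $r\ge\nu/16$. Each step of the sequence is either a jump or is labelled by a cell of $H$ containing both its gates. We require:*

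*(S1) Every gate shared by a cell of $F_1$ and a cell of $F_2$ lies on a strand.*

*(S2) Along a strand of radius $r$, the sizes of the labels plus the number of jumps total at most $6dr$.*

*(S3) A walk $P$ in $H$ that starts on a strand of radius $r$ and makes a move outside $N$ has $\lambda(P)\ge r$.*

The parameters are
$$h=\lceil\log_{4/3}n\rceil+1,\quad M=\lceil30h/\epsilon\rceil,\quad \Gamma=1+d\,(1+\ln(1/\epsilon)),\quad \eta=\frac{\epsilon}{3Mh\Gamma}.$$
Let $J=O(dM\log^2(nd))$ be the bound on the number of strands given by Lemma 2 below.

A *sketch* of a split does the following for each type. It cuts the strands into at most $157dJ/\eta$ blocks in total. To each block on a strand of radius $r$, it assigns an interval $[a\eta r,(a+3)\eta r]$ that meets $[0,1]$, where $a$ is an integer. There are $(ndJ/\eta)^{O(dJ/(\eta\epsilon^2))}$ sketches.

For a budget $b>0$ and a probability distribution $p$ on $H$, define a *trial patrol* of cost $b$, and corresponding sizes, by
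$$\phi^p_j=(bp_j/\kappa_j)^{1/\gamma},\qquad \lambda^p_j=\nu+\min(1,K_j+\phi^p_j).$$

A subproblem consists of cells $H$, sites $I$ lying in them, a budget $b$, and intervals $[L_t(x),U_t(x)]\subseteq[0,1]$ at the gates of $H$. Let $\|P\|_\phi$ be the sum of $\nu+K_j+\phi_j$ over the moves of $P$.

DEFINITION 3. *A patrol $\phi$ on $H$ and a set $S\subseteq I$ are $\delta$-valid if, for every type $t$ and every simple path $P$ in $H$ from $x$ to $y$ (possibly with no moves),*
$$f^t_P(L_t(y))\le T+\delta\|P\|_\phi\tag{3}$$
*holds for $T=U_t(x)$, and for $T=\theta_{i,t}(x)$ whenever $i\in S$ and $x\in X_i$.*

Increasing the patrol preserves validity.

---

**Algorithm 1** Allocate$(H,I,L,U,b)$

1. If $|H|\le5$, try all patrols that spend a multiple of $b/M$ on each cell and at most $(1+5/M)b$ in total. Return a 0-valid pair of largest area, or fail if there is none.
2. Otherwise, try every entry $(p,\text{split})$ in the list of Lemma 3, every sketch of that split, and all positive multiples $b_1,b_2$ of $b/M$ with $b_1+b_2\le(1+14/M)b$:
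   - Obtain $[L',U']$ by intersecting $[L,U]$, at each gate and type, with the intervals of the blocks containing that gate. Skip this choice if an intersection is empty.
   - For $a=1,2$, let $H_a=F_a\cup N$, and let $I_a$ be the sites of $I$ lying in $F_a$.
   - For $a=1,2$, compute $(\phi^a,S_a)\leftarrow$ Allocate$(H_a,I_a,L',U',b_a)$.
   - If neither call fails, record $\big(\max(\phi^1,\phi^2,\phi^p/M),\,S_1\cup S_2\big)$, taking the maximum cell by cell.
3. Return the recorded pair of largest area, or fail if there is none.

---

The first step of the analysis adapts the construction of Le [10] to maps. We include a proof of the form we need.

LEMMA 2. *For any set $H$ of $m\ge6$ cells, any sizes, and any distribution $p$ on $H$, a split with $p(N)\le1/M$ and $O(dM\log^2(nd))$ strands can be found in time $(nd)^{O(M\log(nd))}$.*

PROOF. Add edges to the incidence graph of $H$ to make it a plane triangulation. Give the incidence edges at cell $j$ length $\lambda_j$, and the added edges length 2. Every edge at $j$ then has length at least $\lambda_j$, and positive distances lie in $[\nu,4nd]$.

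*Centers.* Fix an integer $k$, and call a closed ball *heavy* if its $p$-mass is at least $1/k$. Scan the smallest heavy balls about the nodes in order of increasing radius, keeping each one that is disjoint from those already kept. Their centers form a set $Z$ with $|Z|\le k$. The distance $D(y)$ from a node $y$ to $Z$ is at most twice the radius of its smallest heavy ball. Hence for $y\notin Z$, the ball of radius $D(y)/3$ about $y$ is not heavy.

*The partition.* Take a shortest-path forest rooted at $Z$. The duals of the non-forest edges form a connected planar graph on the triangles, with maximum degree at most 3. By Euler's formula, it has $|Z|-1$ more edges than a tree. Removing leaves and suppressing nodes of degree two leaves $O(k)$ nodes, so the planar separator theorem [11] gives it treewidth $O(\sqrt k)$.

Assign each cell to an incident triangle, so that a triangle receives at most $3\le m/2$ cells. A node-weighted graph of treewidth $\tau$ has at most $\tau+1$ nodes whose removal leaves components of at most half the weight [14]. Group these components and the removed triangles into two color classes, each holding at most $2m/3$ cells. This defines $F_1$ and $F_2$.

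Call an edge *bichromatic* if its two triangles differ in color. Only $O(\sqrt k)$ non-forest edges are bichromatic. They determine the coloring up to a swap, so exhaustive search finds such a coloring.

Let $Q$ be the union of the forest paths from the ends of these edges to their roots. Every node meets an even number of bichromatic edges, so an even number leave any set of nodes. If the forest edge above a subtree is bichromatic, a bichromatic non-forest edge must therefore also leave that subtree. Thus every bichromatic edge has both ends in $Q$, and the triangles around a node outside $Q$ all have one color. It follows that if a gate $x$ is shared by $j\in F_1$ and $j'\in F_2$, then one of $j,x,j'$ lies in $Q$.

*Strands and collar.* Cut each path of $Q$ into *segments*. The root forms one segment. For each $\Delta=1.1^a\nu$, with $a=0,1,\dots$, the nodes with $\Delta\le D<1.1\Delta$ form another, of length at most $\Delta/10$. There are $O(\sqrt k\log(nd))$ segments.

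A segment with a single node yields one-gate strands of radius $\nu$: one for the node if it is a gate, and one for each of its gates if it is a cell. These satisfy (S2) and (S3) trivially.

A longer segment yields one strand, of radius $r=\Delta/16$. Traverse the segment, listing each gate node and all gates of each cell node. Steps across added edges are jumps, and every other step is labelled by the cell involved. A cell labels at most $d+1$ steps. The cells of the segment have sizes at most $\Delta/10$ each and at most $\Delta/5$ in total, and there are at most $\Delta/20$ jumps. This proves (S2). Property (S1) holds because the strands contain every gate in $Q$ and every gate of a cell in $Q$.

For each longer segment, choose one of its nodes $y$, and put into $N$ all cells within distance $\Delta/3$ of $y$. These have mass less than $1/k$. The gates of the strand are within $\Delta/5$ of $y$, so they are more than $\Delta/8$ from every cell outside $N$. A walk $P$ only uses cells within distance $2\lambda(P)$ of its start, which proves (S3).

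Finally, $p(N)=O(\log(nd)/\sqrt k)$. Take $\sqrt k$ to be a sufficiently large constant multiple of $M\log(nd)$. $\square$

We need a split suited to the optimal patrol, which we do not know. The next lemma gives a short list that serves all patrols at once. The *variation* of a function on a strand is the sum of its absolute changes over the steps.

LEMMA 3. *Given $m\ge6$ cells $H$ and a budget $b>0$, one can use $\lceil m\ln m\rceil$ calls to Lemma 2 to compute a list of pairs, each consisting of a distribution $p$ and a split for the sizes $\lambda^p$ with $|N|\le m/12$. For every patrol $\phi$ that spends at most $b$ on $H$, some pair in the list satisfies:*

*(a) $\phi$ spends at most $12b/M$ on $N$;*

*(b) in some sketch, each interval contains the values of the corresponding value function of $\phi$ on its block.*

PROOF. Start with weights $y_j=1$, and perform $\lceil m\ln m\rceil$ rounds. In each round, set
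$$p_j=\frac{y_j}{2\sum_{j'}y_{j'}}+\frac1{2m},$$
and list the split that Lemma 2 gives for $p$ and $\lambda^p$. It has $|N|\le2m\,p(N)\le m/12$.

Let $\alpha_j$ be the sum of $\lambda_j^p/r$ over all steps labelled $j$, where $r$ is the radius of the step's strand. Set
$$g_j=\frac{\alpha_j}{6dJp_j}+M\cdot\mathbf 1[j\in N].$$
By (S2) and $p(N)\le1/M$, we have $\sum p_jg_j\le2$. Hence $g_j\le4m$ and $\sum y_jg_j\le4\sum y_j$. End the round by multiplying each $y_j$ by $1+g_j/(4m)$.

In a round, the total weight grows by a factor of at most $e^{1/m}$, while $y_j$ grows by at least $2^{g_j/(4m)}$. So for every $j$, the average of $g_j$ over the rounds is at most $8/\ln2<12$.

Now let $q_j=\kappa_j\phi_j^\gamma/b$, so that $\sum_{j\in H}q_j\le1$. Some round has $\sum q_jg_j\le12$. That round satisfies (a), and also $\sum\alpha_jq_j/p_j\le72dJ$.

Since $\gamma\ge1$,
$$\phi_j=\phi^p_j\,(q_j/p_j)^{1/\gamma}\le\phi_j^p\,(1+q_j/p_j).$$
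By (2), a step labelled $j$ changes $u_t$ by at most $2\lambda^p_j(1+q_j/p_j)$. A jump changes it by at most 1. Using (S2),
$$\sum_{\text{strands}}\frac{\text{variation of }u_t}{r}\le12dJ+144dJ=156dJ.$$

Along each strand, start a new block whenever $u_t$ differs by more than $\eta r$ from its value at the start of the current block. This makes at most $J+156dJ/\eta$ blocks. The values on each block span at most $2\eta r$, so they fit in a permitted interval. $\square$

Each $H_a$ has at most $2m/3+m/12=3m/4$ cells, so the recursion has at most $h$ levels.

LEMMA 4. *A pair returned by a call with at most $e$ levels of recursion is $3M\eta e$-valid, and its patrol costs at most $(1+15/M)^eb$.*

PROOF. We use induction on $e$. The claim is immediate for step 1. For a recorded pair $(\phi,S)$, the cost of a maximum of patrols is at most the sum of their costs, and $\phi^p/M$ costs at most $b/M$. This gives the cost bound.

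Let $\delta=3M\eta(e-1)$. The validity inequalities of both children continue to hold under the larger patrol $\phi$. Fix $t$, a simple path $P$ from $x$ to $y$, and a target $T$ as in Definition 3. Choose a side $a$ such that $x$ belongs to a cell of $F_a$. If $T$ is the threshold of site $i$, choose the side with $i\in S_a$.

Follow $P$ until its first move outside $H_a$, if there is one. This move lies in $F_{3-a}\setminus N$. Consider the maximal run of consecutive moves in $F_{3-a}$ that ends with it, and let $z$ be the gate where the run starts. Either $z=x$, or the move before $z$ lies in $F_a$. So by (S1), $z$ lies on a strand, say of radius $r$. By (S3), the run has $\lambda^p$-length at least $r$. Cut $P$ at $z$, switch sides, and continue from the end of the run.

This divides $P$ into pieces $P_0,\dots,P_k$ at gates $z_1,\dots,z_k$ with radii $r_1,\dots,r_k$. Each piece lies in one child, and $P_0$ lies in the child chosen first. Successive runs lie on opposite sides of the partition, so each starts after the previous one ends. Since $\phi\ge\phi^p/M$,
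$$\sum_l r_l\le\lambda^p(P)\le M\|P\|_\phi.\tag{4}$$

Put $z_{k+1}=y$. For $l\ge1$, the validity of the child and the width of the sketch intervals give
$$f^t_{P_l}(L'_t(z_{l+1}))\le U'_t(z_l)+\delta\|P_l\|_\phi\le L'_t(z_l)+3\eta r_l+\delta\|P_l\|_\phi.$$
Our choice of the first side, together with $U'\le U$, gives $f^t_{P_0}(L'_t(z_1))\le T+\delta\|P_0\|_\phi$.

The maps are nondecreasing and 1-Lipschitz, so these errors add under composition. With $L\le L'$ and (4), we obtain
$$f^t_P(L_t(y))\le T+\delta\|P\|_\phi+3\eta\sum_l r_l\le T+(\delta+3M\eta)\|P\|_\phi.\qquad\square$$

LEMMA 5. *Let $\phi^*$ be a patrol on the whole map, with value functions $u_t^*$ and pristine set $S^*$. Suppose it spends at most $b$ on $H$, and $L\le u^*\le U$ at the gates of $H$. Then the call returns a set whose area is at least that of $S^*\cap I$.*

PROOF. If $|H|\le5$, round the spending of $\phi^*$ on each cell up to a multiple of $b/M$. Under the resulting patrol,
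$$f_P^t(L_t(y))\le f_P^t(u^*_t(y))\le u_t^*(x).$$
By Lemma 1(a), this patrol and $S^*\cap I$ are 0-valid.

Otherwise, take the pair and sketch that Lemma 3 provides for $\phi^*$. Then $L'\le u^*\le U'$. Let $b_a$ be the least positive multiple of $b/M$ that covers the spending of $\phi^*$ on $H_a$. Only $N$ is counted twice, so $b_1+b_2\le(1+14/M)b$. The algorithm tries this choice. Induction applies to both children, and $I_1,I_2$ partition $I$. $\square$

THEOREM 1. *For every planar map, each of the three detection models, and $0<\epsilon\le1/2$, one can deterministically compute, in time $\exp((d\log n/\epsilon)^{O(1)})$, a patrol of cost at most $E$ whose $\epsilon$-pristine area is at least $OPT$.*

PROOF. Run Algorithm 1 on all cells and sites, with $b=E$ and $U_t=1$. Set $L_t=v_t$ at exits and $L_t=0$ elsewhere. By Lemma 5 it returns a pair $(\phi,S)$ in which $S$ has area at least $OPT$. By Lemma 4, the pair is $(\epsilon/\Gamma)$-valid and costs at most $(1+15/M)^hE\le(1+\epsilon)E$.

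Consider a simple route $P$ from a site $i\in S$. By (F1), we may assume $C(P)\le1$ and $\Phi(P)\le\ln(1/\epsilon)$. The route has at most $nd$ moves, each of length at least $1/d$, so $\|P\|_\phi\le\Gamma$. Inequality (3) and Lemma 1(b) now give $\pi_i\le2\epsilon$.

Output $\phi/(1+\epsilon)$. It costs at most $E$, and by (F2) the profits on $S$ are at most $3\epsilon$. Running the procedure with $\epsilon/3$ gives the stated tolerance.

Each call makes $\exp((d\log n/\epsilon)^{O(1)})$ recursive calls, and its other work obeys the same bound. In step 1, note that the sites can be tested separately for each patrol. There are $O(\log n)$ levels, and the running time follows. $\square$

### 3.1 Algorithmic extensions

**Amount extracted.** The tolerance disappears if extraction responds gradually to profit. Suppose a share $\chi_i(\pi_i)$ of site $i$ is left standing, where $\chi_i:\mathbb R\to[0,1]$ is nonincreasing, 1-Lipschitz, and constant on $(-\infty,0]$. Replace the site by copies $a=0,\dots,\lceil1/\epsilon\rceil$, with fixed costs $\rho_i+a\epsilon$ and areas $w_i\big(\chi_i(a\epsilon)-\chi_i((a+1)\epsilon)\big)$.

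These areas telescope. Up to a common constant independent of the patrol, the pristine copies have area at least $w_i(\chi_i(\pi_i)-\epsilon)$, and the $\epsilon$-pristine copies at most $w_i(\chi_i(\pi_i)+\epsilon)$. So Theorem 1 maximizes $\sum w_i\chi_i(\pi_i)$ to within an additive $2\epsilon\sum w_i$.

**Several villages.** Suppose each of $k$ villages has its own exits, benefits and fixed costs, and a site is pristine only if no village profits from it. Use one family of types for each village. The proofs are unchanged, and the time becomes $\exp((kd\log n/\epsilon)^{O(1)})$.

## 4. CONTINUOUS FORESTS

The models of [1, 2, 5, 9] are continuous, so we now allow arbitrary densities and curves. Let $W\ge2$ be an integer. The forest $\Omega\subseteq[0,W]^2$ is a union of closed unit pixels, possibly with holes. We assume that no lattice point is touched by just two, diagonally opposite, pixels of $\Omega$.

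The terrain $K:\mathbb R^2\to[1/W,W]$, benefit $B:\mathbb R^2\to[0,1]$ and fixed cost $\rho:\mathbb R^2\to[0,\infty)$ are $W$-Lipschitz and can be evaluated at any point. A patrol is a bounded Borel function $\phi\ge0$ vanishing outside $\Omega$. It costs $\int\phi^\gamma$, and the budget satisfies $E\le W$. A route is a rectifiable curve ending outside the interior of $\Omega$, and
$$\pi(x)=\sup_{P\text{ from }x}\Big[B(x)\,\sigma\Big(\int_P\phi\Big)-\int_PK\Big]-\rho(x).$$
$OPT$ is the supremum of the area of $\{x\in\Omega:\pi(x)\le0\}$ over patrols within the budget.

THEOREM 2. *Under these assumptions, with linear or aerial detection and $0<\epsilon\le1/2$, one can compute in time $\exp((\log W/\epsilon)^{O(1)})$ a patrol of cost at most $E$ for which $\{x\in\Omega:\pi(x)\le\epsilon\}$ has area at least $OPT-\epsilon$.*

PROOF. It suffices to obtain errors of $O(\epsilon)$, with absolute constants, for small $\epsilon$. Routes from $\Omega$ may be stopped when they first reach $\partial\Omega$, and those with travel cost above 1 may be ignored. For the others, changing travel cost and exposure by factors of $1+O(\epsilon)$ changes the payoff by $O(\epsilon)$.

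*The map.* Put $\tau=\epsilon^2/W^3$ and $\ell=1/\lceil W^2/(\epsilon\tau^2)\rceil$. Over distances $O(\tau)$, the function $K$ changes by a factor of $1+O(\epsilon)$, while $B$ and $\rho$ change by $O(\epsilon)$.

The cells are the grid squares of side $\ell$ in $\Omega$. Gates, including the corners, divide each side into $\lceil\epsilon^{-2}\rceil$ equal parts, so $d=4\lceil\epsilon^{-2}\rceil$. The gates on $\partial\Omega$ are exits. Set $\omega_j(x,y)=|x-y|/(2\ell)$, and let $K_j$ be $2\ell$ times the value of $K$ at the center. Effort $\phi_j$ represents density $\phi_j/(2\ell)$, so $\kappa_j=\ell^2/(2\ell)^\gamma$.

Each square holds one site of area $\ell^2$, which can be left by any of its gates. Its benefit and fixed cost are the values of $B$ and $\rho+c_0\epsilon$ at the center, for a large constant $c_0$. The map has size polynomial in $W/\epsilon$.

*From a continuous patrol to the map.* Let $\phi^*$ cost at most $E$ and have profit $\pi^*$. Then $\int\phi^*\le W^2+E\le2W^2$. We smooth $\phi^*$ while pulling it slightly inward.

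At a lattice point of $\partial\Omega$, let $\mathbf v$ be the sum of the distinct outward unit normals of its two boundary edges. Set $\mathbf v=0$ at other lattice points and interpolate bilinearly. Define
$$\Theta_z(x)=x+\tau\mathbf v(x)+z,\qquad z\text{ uniform in }[-\tau/2,\tau/2]^2.$$
Along a boundary edge, $\mathbf v$ has outward component 1. Within $O(\tau)$ of a reflex corner, both outward components are $1-O(\tau)$. So $\Theta_z$ sends $\partial\Omega$ outside $\Omega$, and it maps routes ending on $\partial\Omega$ to routes.

Let $\phi_1(x)=\mathbb E\,\phi^*(\Theta_zx)\le2W^2/\tau^2$ on $\Omega$, and let $\pi_1$ be its profit. The map $\Theta_z$ is $(1+O(\tau))$-Lipschitz. So the expected exposure of $\Theta_zP$ under $\phi^*$ is at most $(1+O(\tau))\int_P\phi_1$, and its travel cost is at most $(1+O(\epsilon))\int_PK$. Jensen's inequality for $\sigma$ gives
$$\pi_1(x)\le\big(\mathbb E\,\pi^*(\Theta_zx)\big)_++O(\epsilon).\tag{5}$$

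Prepending a segment to a route shows that
$$|\pi^*(x)-\pi^*(y)|\le\int_{[x,y]}(\phi^*+3W).\tag{6}$$
For $0\le a\le1$, the map $x\mapsto x+a(\tau\mathbf v(x)+z)$ is injective with Jacobian $1+O(\tau)$. Integrating (6) therefore gives
$$\int_\Omega\mathbb E\,|\pi^*(\Theta_zx)-\pi^*(x)|\,dx=O(\tau W^3)=O(\epsilon^2).$$
By Markov's inequality and (5), $\pi_1\le O(\epsilon)$ on all but $O(\epsilon)$ of the area pristine under $\phi^*$. Since $\ell\sup\phi_1\le2\epsilon$, the analogue of (6) for $\phi_1$ extends this bound to every square containing such a point.

Give each square the supremum of $\phi_1$ on it as its density. This is pointwise at most $(1+4\ell/\tau)^2$ times the average of $\phi^*(\Theta_zx)$ over $z$ in the centered box of side $\tau+4\ell$. By Minkowski's inequality, its $L^\gamma$ norm is at most $(1+O(\epsilon))\|\phi^*\|_\gamma$. Scaling it down to cost at most $E$ adds $O(\epsilon)$ to profits.

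Every route on the map is a polygonal route, and before scaling its exposure on the map is at least its exposure under $\phi_1$. So for large enough $c_0$, the squares found above are pristine. The optimum of the map is thus at least $OPT-O(\epsilon)$.

*From the map to a continuous patrol.* Apply Theorem 1. For $x\in\Omega$, let $\phi(x)$ be the largest density of a square within distance $\epsilon\ell$ of $x$. This costs at most $(1+2\epsilon)^2E$, and a final rescaling adds $O(\epsilon)$ to profits.

Let $x$ be interior to an $\epsilon$-pristine square. If that square touches $\partial\Omega$, it has an exit, so $B(x)-\rho(x)\le O(\epsilon)$ and we are done. Otherwise, any route $P$ from $x$ has length at least $\ell$. Divide it into arcs with lengths in $[\epsilon\ell/2,\epsilon\ell]$. Replace the arcs by their chords, and stop the resulting polygonal path when it first meets $\partial\Omega$.

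Each chord consists of at most three pieces, each inside one square. Wherever the path changes squares, insert a detour to the nearest common gate and back. Extend its end to the nearest exit of its last square. This adds at most $2\epsilon^2\ell$ to each piece, and hence at most a $12\epsilon$ fraction of each arc's length. Straightening the path within each square, and dropping the part before the first gate, gives a route on the map from the square of $x$.

Along an arc, $\phi$ is at least the density of every square that its chord meets. So the exposure and travel cost of the map route are at most $1+O(\epsilon)$ times those of $P$. Hence $\pi(x)\le O(\epsilon)$. $\square$

## 5. CONCLUSION

The patrol problem of [1, 9], in the general form given to it by [5], admits provable guarantees without any symmetry. On planar maps, a small profit tolerance is enough to match the optimal area within the budget.

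The algorithm establishes a complexity bound and is not a practical procedure: its exponent is large, and we have not implemented it. We do not know whether polynomial time is possible for fixed $\epsilon$. We have also proved the continuous result only for linear and aerial detection, and its extension to ground patrols remains open.
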